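# Pricing Inaccurate Lifespan Estimates in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mortal bandit, exploration should go to arms that will last. Tracà, Rudin and Yan (2019) proposed to steer it with known or estimated lifespans. We ask how accurate the estimates must be. Arms are drawn from a prior, at most $k$ are alive at once, and the benchmark is the Bayes-optimal policy that knows all births and deaths in advance. For uniformly distributed means, knowing each lifespan to relative error $\delta$ costs a worst-case factor $\Theta(1+\sqrt{\delta\log k})$ in lost reward. In order of growth, any fixed relative error is therefore as bad as knowing nothing. In contrast, knowing the *remaining* life within a factor $\eta$, or receiving notice of death when a fraction $1/\eta$ of life remains, costs only $\Theta(\sqrt{\min\{\eta,\log k\}})$. One algorithm attains all these bounds. The results extend to priors with a polynomial upper tail, and to regret when arms are plentiful.

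## 1 INTRODUCTION

Advertisements, coupons and news articles are available for a limited time. Chakrabarti et al. (2008) modeled this with mortal bandits, in which arms drawn from a common distribution arrive and expire. Tracà et al. (2019) observed that expiry dates can often be predicted, and designed two algorithms, AG-L and UCB-L, that explore less among arms with little life left. In their experiments, estimated lifespans helped and exact lifespans helped more. Their bounds do not say how performance depends on the quality of the estimates.

We determine this dependence up to constant factors, and find that it matters *what* is estimated. An estimate of total lifespan, made at birth, leaves a window in which many arms can die without warning. To be as useful as the truth, its relative error must shrink as the pool grows. A rough estimate of remaining life, kept up to date, has no such defect.

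We know of no earlier bound in terms of the accuracy of lifespan estimates. Chakrabarti et al. (2008) treat stationary death models, Jia et al. (2023) treat equal and known lifespans, and Zheng et al. (2026) treat arms that arrive but never die. Shayestehmanesh et al. (2019) compare known and unknown orders of death for adversarial experts with full feedback.

Several of our tools are borrowed. The trade-off between the number of arms tried and the quality of the best one comes from infinitely many-armed bandits (Berry et al., 1997; Wang et al., 2008). Playing greedily on a subsample is due to Bayati et al. (2020). Our multiplicative update is that of online covering (Alon et al., 2009; Buchbinder and Naor, 2009), and random elimination is a classical source of logarithmic lower bounds (Fiat et al., 1991). Combining a rule that trusts predictions with one that ignores them is standard in learning-augmented algorithms (Lykouris and Vassilvitskii, 2018; Bamas et al., 2020). The new work lies between exact information and none. It consists of a bound on how long inaccurate forecasts can hide a long-lived arm, and a count of how many arms can be hidden for that long.

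Section 2 presents the algorithm, its finite time bound and matching lower bounds, with proofs in the appendices. Section 3 applies them to specific kinds of estimates.

## 2 REGULATING EXPLORATION WITH ESTIMATED ARM LIFE

The game has $n$ turns. Arm $j$ is alive during $L_j=\{s_j,\dots,l_j\}\subseteq\{1,\dots,n\}$. Its lifespan, age and remaining life are
$$d_j=l_j-s_j+1,\qquad a_j(t)=t-s_j+1,\qquad r_j(t)=l_j-t+1 .$$
The *schedule* is the family of intervals $L_j$. The set of living arms is $M_t$, and $1\le m_t=|M_t|\le k$. At turn $t$ the player pulls an arm $I_t\in M_t$ and receives an independent reward from that arm's distribution on $[0,1]$.

The reward distributions are drawn independently from a prior. Let $\mu_j$ be the mean of arm $j$, let $\bar\mu$ be the essential supremum of the means, and let $x_j=\bar\mu-\mu_j$. We make the usual tail assumption
$$c_0u^\beta\le \mathbb P(x_j\le u)\le C_0u^\beta\qquad(0<u\le 1),\tag{1}$$
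with $\beta,c_0,C_0>0$. **If $\beta\le1$ we also assume $\bar\mu=1$.** Bernoulli arms with uniform means have $\beta=1$. The positive constants $c,C,k_0,\varepsilon_0$ depend only on $\beta,c_0,C_0$, and $c,C$ may change from line to line. We write
$$\alpha=\frac{\beta}{1+\beta},\qquad w(y)=(1+y)^{-1/\beta},\qquad \Lambda=\log_2(k+1).$$

The *shortfall* of a policy and its expected regret against the best living arm are
$$Q_n=\mathbb E\sum_{t=1}^n x_{I_t},\qquad \mathbb E[R_n]=Q_n-\sum_{t=1}^n\mathbb E\min_{j\in M_t}x_j .\tag{2}$$
They differ by a term that does not depend on the policy. Let $Q_n^*$ and $R_n^*$ be their infima over *clairvoyant* policies, which know the prior and the whole schedule.

A schedule is *crowded* if $\sum_{t\in L_j}m_t^{-1/\alpha}\le\varepsilon_0$ for every arm $j$, where $\varepsilon_0\le1$ is fixed in Proposition 4. For $\beta=1$ this holds when the pool size exceeds a constant times the square root of the lifespans, which is the many-armed regime of Bayati et al. (2020).

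Our player does not know the schedule. At turn $t$ it sees $M_t$ and a forecast $g_j(t)$ of the remaining life of each living arm. The schedule and forecasts are fixed in advance, independently of the reward distributions. For $\delta\ge0$ and $\eta\ge1$, the forecasts are **$(\delta,\eta)$-accurate** if
$$\frac1\eta\min\big\{a_j(t),\,(r_j(t)-\delta d_j)_+\big\}\ \le\ g_j(t)\ \le\ r_j(t)\qquad\text{for all } j \text{ and } t\in L_j.\tag{3}$$
Thus a forecast is conservative. It may miss the last fraction $\delta$ of a life, it may be too small by a factor $\eta$, and it need not look further ahead than the arm's age. Section 3 converts common estimates, including two-sided ones, to this form.

### 2.1 THE HEDGED ADMISSION WITH LIFE REGULATION (HA-L) ALGORITHM

Algorithm 1 separates the decision to *admit* an arm from the decision to play it. Arm $j$ is admitted with probability $y_j$. When the living arms have total weight $Y$, the best admitted arm falls short of $\bar\mu$ by about $w(Y)$. The algorithm spends this amount of new weight twice: once on the arms with the best forecasts, and once on a multiplicative update that favors arms that keep surviving.

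An arm with $T\ge1$ pulls and average reward $\hat X_j$ has index $\hat X_j$ if $\beta\le1$, and index $\hat X_j+\sqrt{\ln(2T)/T}$ if $\beta>1$. An arm that has not been pulled has index $+\infty$.

> **Algorithm 1: HA-L algorithm**
>
> **Input:** the exponent $\beta$.
>
> **For** $t=1,2,\dots$
> 1. For each newborn arm, set $y_j=0$ and draw $U_j$ uniformly from $(0,1)$.
> 2. Set $Y_t=\sum_{j\in M_t}y_j$ and $p_t=w(Y_t)$.
> 3. *Hedge.* For each $j\in M_t$, set $y_j\leftarrow\min\big\{1,\ y_j+\frac{p_t}{1+Y_t}\big(y_j+\frac1{m_t}\big)\big\}$.
> 4. *Trust.* Add total weight $p_t$ to the living arms in decreasing order of $g_j(t)$, filling each $y_j$ to $1$ before moving on. Stop early if all are full.
> 5. Admit the arms with $U_j\le y_j$. Play a living admitted arm of highest index, or any living arm if there is none.

The algorithm does not use $n$, $k$, $\delta$ or $\eta$. Theorem 2.1 bounds its performance (proof in Appendix A).

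> **Theorem 2.1.** Let
> $$\gamma=\min\{\eta+\delta^\beta\Lambda,\ \Lambda\}^{1/(1+\beta)}.$$
> On every schedule with $(\delta,\eta)$-accurate forecasts, HA-L satisfies
> $$Q_n\le C\gamma\,Q_n^*,\qquad \mathbb E[R_n]\le C\gamma\Big(R_n^*+\sum_{t=1}^n m_t^{-1/\beta}\Big).$$
> If the schedule is crowded, then $\mathbb E[R_n]\le C\gamma R_n^*$. With arbitrary forecasts, the same bounds hold with $\Lambda^{1/(1+\beta)}$ in place of $\gamma$.

Roughly, the quantity inside the braces counts how often the player must rebuild its stock of tested arms while the clairvoyant builds one. The term $\eta$ comes from preferring arms that die $\eta$ times sooner than others. The term $\delta^\beta\Lambda$ comes from the unpredictable end of each life. The hedge step caps the total at $\Lambda$. The exponent appears because a player who must rebuild often keeps a smaller stock.

### 2.2 LOWER BOUNDS

No policy improves on the factor $\gamma$ (proof in Appendix B).

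> **Theorem 2.2.** Let $k\ge k_0$, $\delta\in[0,1]$ and $\eta\ge1$. For every policy, even one that knows $n,k,\delta,\eta$ and the prior, there is a crowded schedule with $(\delta,\eta)$-accurate forecasts on which
> $$Q_n\ge c\gamma\,Q_n^*\qquad\text{and}\qquad \mathbb E[R_n]\ge c\gamma R_n^*>0 .$$

**A thought experiment with one batch of articles.** Suppose that $k$ articles with uniform means are published together, and that each is known to last between $(1-\delta)n$ and $n$ turns. A clairvoyant tests about $\sqrt n$ of those that last to the end, and loses about $\sqrt n$. Now let the pool be halved at random about $\log k$ times during the last $\delta n$ turns. The estimates remain correct, yet each halving destroys half of what our player has learned. Each of these periods costs about $\sqrt{\delta n/\log k}$, for a total of $\sqrt{\delta n\log k}$. A factor-two estimate of remaining life would have revealed which articles survive many halvings.

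Two simpler ways of using forecasts can lose a power of $k$ (proof in Appendix B).

> **Theorem 2.3.** Let $k\ge k_0$.
>
> (a) Suppose that whenever a policy tries a new arm, it takes the untried living arm with the latest estimated death. If $\delta\le1$ and $\delta^\beta k\ge C$, there is a crowded schedule, with lifespan estimates of relative error at most $\delta$, on which $\mathbb E[R_n]\ge c(\delta^\beta k)^{1/(1+\beta)}R_n^*$.
>
> (b) Suppose that after the first turn a policy plays an untried arm only as the outcome of a uniform draw from at least 30% of $M_t$, as AG-L does after initialization. Even with exact lifespans, there is a crowded schedule on which $\mathbb E[R_n]\ge c\,k^{1/(1+2\beta)}R_n^*$.

Part (a) says that taking the estimates literally can turn $\log k$ into $k$.

## 3 CONSEQUENCES FOR ESTIMATING ARM LIFE

Define the *price* of a kind of information as the infimum, over policies that receive it, of the worst-case ratio $Q_n/Q_n^*$ on schedules with $m_t\le k$.

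> **Corollary 3.1.** For $k\ge k_0$, $\delta\in[0,1]$ and $\eta\ge1$, the prices are those of Table 1, up to constant factors. The same holds for $\mathbb E[R_n]/R_n^*$ over crowded schedules.

**Table 1: The price of each kind of information.**

| Information about each arm | Price | Price for $\beta=1$ |
|---|---|---|
| None | $\Lambda^{1/(1+\beta)}$ | $\sqrt{\log k}$ |
| At birth, an estimate $\hat d_j\in[(1-\delta)d_j,(1+\delta)d_j]$ | $(1+\delta^\beta\Lambda)^{1/(1+\beta)}$ | $1+\sqrt{\delta\log k}$ |
| At each turn, an estimate in $[r_j(t)/\eta,\ r_j(t)]$ | $\min\{\eta,\Lambda\}^{1/(1+\beta)}$ | $\sqrt{\min\{\eta,\log k\}}$ |
| The date $l_j$, announced once $r_j(t)\le d_j/\eta$ | $\min\{\eta,\Lambda\}^{1/(1+\beta)}$ | $\sqrt{\min\{\eta,\log k\}}$ |

*Proof.* For the upper bounds, apply Theorem 2.1. The first row uses arbitrary forecasts. In the second, $g_j(t)=(\hat d_j/(1+\delta)-a_j(t)+1)_+$ is $(2\delta,1)$-accurate. In the third, the estimate itself is $(0,\eta)$-accurate. In the fourth, take $g_j(t)=r_j(t)$ after the announcement and $g_j(t)=a_j(t)/\eta$ before it. This is $(0,\eta)$-accurate, since $a_j(t)/\eta\le d_j/\eta<r_j(t)$ before the announcement. The third step of Appendix B gives the lower bound for each row. ∎

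Lifespan estimates thus have a bounded price exactly when $\delta=O((\log k)^{-1/\beta})$. Remaining-life estimates have a bounded price at any fixed accuracy, and so does notice given a fixed fraction of the lifespan ahead. The estimator tested by Tracà et al. (2019), the mean lifespan of expired arms, uses only the past of the schedule. In the worst case it belongs to the first row, although it may do much better on regular schedules.

## 4 CONCLUSIONS

We have found the price of inaccurate life estimates up to constant factors, together with one algorithm that attains it. For large pools, tracking remaining life roughly gives a better guarantee than predicting total lifespan to any fixed precision.

The constants are not optimized, so the results say little about pools of a few dozen arms, and we have run no experiments. Two cases are not settled here: priors with both $\beta\le1$ and $\bar\mu<1$, and the ratio of regrets, as opposed to shortfalls, on schedules that are not crowded.

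## References

- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.
- É. Bamas, A. Maggiori and O. Svensson. The primal-dual method for learning augmented algorithms. *NeurIPS*, 2020.
- M. Bayati, N. Hamidi, R. Johari and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
- D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.
- D. Chakrabarti, R. Kumar, F. Radlinski and E. Upfal. Mortal multi-armed bandits. *NIPS*, 2008.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator and N. Young. Competitive paging algorithms. *Journal of Algorithms*, 1991.
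- S. Jia, A. Li, R. Ravi, N. Oli, P. Duff and I. Anderson. Short-lived high-volume multi-A(rmed)/B(andits) testing. arXiv:2312.15356, 2023.
- T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
- H. Shayestehmanesh, S. Azami and N. Mehta. Dying experts: efficient algorithms with optimal regret bounds. *NeurIPS*, 2019.
- S. Tracà, C. Rudin and W. Yan. Reducing exploration of dying arms in mortal bandits. *UAI*, 2019. arXiv:1907.02571.
- Y. Wang, J.-Y. Audibert and R. Munos. Algorithms for infinitely many-armed bandits. *NIPS*, 2008.
- D. Zheng, X. Xu and Y. Yang. Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002, 2026.

## A The regret bound of the HA-L algorithm

We use the identities $1/\alpha=1+1/\beta$ and $\alpha/\beta=1-\alpha=1/(1+\beta)$, and write $\ln_+=\max\{0,\ln\}$. Define
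$$\Psi=\min_S\Big\{|S|+\sum_{t=1}^n w(|S\cap M_t|)\Big\},\tag{4}$$
where $S$ ranges over sets of arms. Let $S^*$ attain the minimum, and let $\sigma_t=|S^*\cap M_t|$. Propositions 1–4 are in Appendix C.

**First step: Reduction to the total weight spent.**

Let $W=\sum_tp_t$. The weights are deterministic and never decrease. The hedge and trust steps each add at most $p_t$, so the expected number of admitted arms is at most $2W$. The number of living admitted arms at turn $t$ is a sum of independent Bernoulli variables with mean at least $Y_t$. Propositions 1 and 3 give $Q_n\le CW$.

By Proposition 4, all claims of Theorem 2.1 follow once we prove
$$W\le C\Lambda^{1-\alpha}\Psi\quad\text{for arbitrary forecasts},\tag{5}$$
$$W\le C\big(\eta^{1-\alpha}+\delta^\alpha\Lambda^{1-\alpha}\big)\Psi\quad\text{under (3)}.\tag{6}$$
Set $\rho=\lceil\Lambda^\alpha\rceil$ when proving (5), and $\rho=\lceil\eta^\alpha\rceil$ when proving (6). Let $H=\rho^{1/\alpha}$. In the second case $H\ge\eta$, so the forecasts are $(\delta,H)$-accurate.

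**Second step: How often an arm can be passed over.**

The *level* of turn $t$ is the number $h\in\{1,2,4,\dots\}$ with $h\le1+Y_t<2h$. At such a turn,
$$(2h)^{-1/\beta}<p_t\le h^{-1/\beta},\qquad \frac{p_t}{1+Y_t}>(2h)^{-1/\alpha}.$$
Arm $j$ is *passed over* at turn $t$ if $j\in M_t$ and $y_j<1$ at the end of the turn. Let $N_j(h)$ count the turns of level $h$ at which this happens.

At each such turn the hedge step multiplies $y_j+1/k$ by at least $1+(2h)^{-1/\alpha}\ge2^{(2h)^{-1/\alpha}}$. This quantity starts at $1/k$ and never exceeds $1+1/k$. Hence, for arbitrary forecasts,
$$N_j(h)\le(2h)^{1/\alpha}\Lambda.\tag{7}$$

For $(\delta,H)$-accurate forecasts we claim that also
$$N_j(h)\le2\delta d_j+CHh^{1/\alpha}\Big(1+\ln_+\frac{d_j}{Hh^{1/\alpha}}\Big).\tag{8}$$
Among the turns counted by $N_j(h)$, set aside those with $r_j(t)\le2\delta d_j$ or $\min\{a_j(t),r_j(t)\}\le Hh^{1/\alpha}$. There are at most $2\delta d_j+2Hh^{1/\alpha}$ of them. Divide the others, in time order, into groups of $b+1$ turns, where $b=\lceil(2h)^{1/\alpha}\rceil$. At most one group is incomplete.

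Consider a complete group, with last turn $t'$. Since $j$ is not filled, each trust step in the group spends all of $p_t$, and only on arms whose forecast is at least $g_j(t)$. The first $b$ turns therefore spend more than $b(2h)^{-1/\beta}\ge2h$. But $Y_{t'}<2h$. So some arm $j'$ that received weight in the trust step of a turn $t<t'$ of the group is dead at $t'$. It follows that
$$\frac1H\min\Big\{a_j(t),\frac{r_j(t)}2\Big\}\le g_j(t)\le g_{j'}(t)\le r_{j'}(t)\le t'-t .$$
Thus either $a_j(t')\ge(1+1/H)\,a_j(t)$ or $r_j(t')\le(1-1/(2H))\,r_j(t)$. In both cases the increasing function $\ln(a_j/r_j)$ grows by at least $1/(2H)$ within the group.

On the turns not set aside, this function has absolute value at most $\ln_+(d_j/(Hh^{1/\alpha}))$. There are therefore at most $4H\ln_+(d_j/(Hh^{1/\alpha}))$ complete groups, which proves (8).

**Third step: Decomposition of $S^*$ into layers.**

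For $i=1,2,\dots$, let $S_i$ be a subfamily of $S^*\setminus(S_1\cup\dots\cup S_{i-1})$ of minimum cardinality that covers the same turns as this remainder. Let $V_i$ be the set of those turns. The layers $S_i$ partition $S^*$, they are eventually empty, and $V_1\supseteq V_2\supseteq\cdots$. They have two further properties.

(i) *Each turn is covered by at most two arms of $S_i$.* Indeed, among three intervals with a common point, one lies in the union of the other two. In particular, $t\notin V_i$ implies $\sigma_t\le2(i-1)$.

(ii) *An arm of a later layer overlaps at most three arms of $S_i$.* No interval of $S_i$ contains another, so ordering them by birth also orders them by death. Suppose that a later arm $j$ overlaps $j_1,j_2,j_3,j_4$, listed in this order. Then $L_{j_1}\cup L_j\cup L_{j_4}$ is an interval containing $L_{j_2}\cup L_{j_3}$. Replacing $j_2,j_3$ by $j$ gives a smaller cover of $V_i$, a contradiction.

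Give layer $i$ the cost $\psi_i=|S_i|+i^{-1/\alpha}(n-|V_i|)$. By (i),
$$\sum_{i\ge1}\psi_i\le|S^*|+\sum_{t=1}^n\ \sum_{i\ge1+\sigma_t/2}i^{-1-1/\beta}\le C\Psi.\tag{9}$$

**Fourth step: Few arms are long for their layer.**

For $j\in S_i$ let $z_j=d_j^\alpha/i$. We claim that
$$\#\{j\in S^*:z_j\ge z\}\le C\Psi/z\qquad\text{for all }z>0.\tag{10}$$
First, for $i'\ge i$,
$$\#\{j\in S_i:d_j\ge(i')^{1/\alpha}\}\le3\psi_{i'}.\tag{11}$$
This is clear for $i'=i$. For $i'>i$, at most $3|S_{i'}|$ of these arms meet $V_{i'}$, by (ii). The others lie outside $V_{i'}$, so by (i) there are at most $2(n-|V_{i'}|)(i')^{-1/\alpha}$ of them.

Now fix an integer $v\ge1$. An arm of $S_i$ with $z_j\ge v$ is counted in (11) for each $i'\in\{v(i-1)+1,\dots,vi\}$, and all these values are at least $i$. Averaging over them gives
$$\#\{j\in S_i:z_j\ge v\}\le\frac3v\sum_{i'=v(i-1)+1}^{vi}\psi_{i'}.$$
As $i$ varies, these ranges partition the positive integers. Summing over $i$ and using (9) with $v=\lfloor z\rfloor$ proves (10) for $z\ge1$. For $z<1$ it follows from $|S^*|\le\Psi$.

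**Fifth step: Summing over the turns.**

Call a turn $t$ of level $h$ *lagging* if $t\in V_{8\rho h}$. At any other turn, (i) gives $1+\sigma_t\le16\rho h$, so $p_t\le(16\rho)^{1/\beta}w(\sigma_t)$. The turns that are not lagging therefore contribute at most $CH^{1-\alpha}\Psi$ to $W$.

Let $G_h$ be the union of the layers $S_i$ with $4\rho h<i\le8\rho h$. These sets are disjoint for different levels. At a lagging turn of level $h$, each of these $4\rho h$ layers has a living arm. The living weight at the end of the turn is at most $Y_t+2<2h+1$, so at most $2h$ living arms are full. Hence at least $2\rho h$ arms of $G_h$ are passed over. Double counting gives
$$\sum_{t\text{ lagging}}p_t\le\sum_h\frac{h^{-1/\beta}}{2\rho h}\sum_{j\in G_h}N_j(h)=\frac1{2\rho}\sum_h\sum_{j\in G_h}\frac{N_j(h)}{h^{1/\alpha}}.\tag{12}$$
By (7), this is at most $C\Lambda|S^*|/\rho$. With $\rho=\lceil\Lambda^\alpha\rceil$ we obtain (5).

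To prove (6), note that $j\in G_h$ has $d_j\le(8z_j)^{1/\alpha}Hh^{1/\alpha}$. So (7) and (8) give
$$\frac{N_j(h)}{h^{1/\alpha}}\le CH(1+\ln_+z_j)+C\min\{\Lambda,\ \delta Hz_j^{1/\alpha}\}.$$
By (10),
$$\sum_{j\in S^*}(1+\ln_+z_j)\le\Psi+\int_1^\infty\frac{C\Psi}{z^2}\,dz\le C\Psi,$$
and, because $\alpha<1$,
$$\sum_{j\in S^*}\min\{\Lambda,\delta Hz_j^{1/\alpha}\}\le\int_0^\Lambda C\Psi\Big(\frac{\delta H}u\Big)^{\alpha}du\le C(\delta H)^\alpha\Lambda^{1-\alpha}\Psi .$$
Since $\rho=H^\alpha$, the right side of (12) is at most $C(H^{1-\alpha}+\delta^\alpha\Lambda^{1-\alpha})\Psi$. As $H\le2^{1/\alpha}\eta$, this proves (6) and Theorem 2.1. ∎

## B The lower bounds

We use the following fact repeatedly. If $\lceil n^\alpha\rceil$ arms are alive at all of the turns $2,\dots,n$, then taking them as $S$ in (4) gives $\Psi\le4n^\alpha$. By Proposition 4,
$$R_n^*\le Q_n^*\le Cn^\alpha.\tag{13}$$

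**First step: A random schedule.**

Let $P_0=\lfloor\log_4k\rfloor$, and fix any integer $\tau$ with $1\le\tau\le k^{1/(4\alpha)}$. Integers $1\le P\le P_0$ and $n_0\ge0$ are chosen below so that
$$n=n_0+P\tau\le3P_0\tau\Lambda^{1/\beta}.$$
The game has $P$ phases. The first lasts $n_0+\tau$ turns and each of the others lasts $\tau$ turns. There are $4^{P_0}$ arms, all born at turn 1. At the end of each phase but the last, a uniformly random half of the living arms dies. The rest live until turn $n$.

At least $\sqrt k/2$ arms live throughout, and $n^\alpha=o(\sqrt k)$. So for $k\ge k_0$, every realization is crowded and satisfies (13).

**Second step: Every policy pays in every phase.**

Tell the policy, at the start of each phase, which arms die at its end. Let $A$ be the number of arms it tries. Let $B_i$ be the expected number of arms that are alive in phase $i$ and have been tried by its end.

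An arm first tried in phase $i$ is alive in phase $i+1+e$, for $e\ge0$, with conditional probability at most $2^{-e}$. Hence $\sum_iB_i\le3\,\mathbb EA$. Proposition 2 gives, on average over the schedule,
$$Q_n\ge c\sum_{i=1}^P\big(B_i+\tau w(B_i)\big)\ge cP\tau^\alpha .$$
For the last inequality, either $B_i\ge\tau^\alpha$ or $\tau w(B_i)\ge2^{-1/\beta}\tau^\alpha$. Some realization of the schedule satisfies the same bound. By (13) and Proposition 4, on that realization both $Q_n/Q_n^*$ and $\mathbb E[R_n]/R_n^*$ are at least
$$cP(\tau/n)^\alpha.\tag{14}$$

**Third step: Estimates that reveal nothing more.**

*Remaining life and notice.* Take $n_0=0$ and $P=\min\{\lfloor\eta\rfloor,P_0\}$. The forecast $g_j(t)=\min\{r_j(t),\tau\}$ can be computed from what the policy was told. It lies in $[r_j(t)/\eta,r_j(t)]$, because $r_j(t)\le\eta\tau$. Also, an arm with $r_j(t)\le d_j/\eta\le\tau$ dies at the end of the current phase, so its death has already been announced. Here (14) is at least $c\min\{\eta,\Lambda\}^{1-\alpha}$. This gives the last two rows of Table 1, and taking $\eta=\Lambda$ gives the first.

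*Lifespans.* Suppose that $\delta^\beta\Lambda\ge1$. Take $P=P_0$ and $n_0=\lceil P\tau/\delta\rceil$, so that $n\le3P\tau/\delta\le3P_0\tau\Lambda^{1/\beta}$. The constant estimate $\hat d_j=n_0$ satisfies $0\le d_j-\hat d_j\le P\tau\le\delta d_j$. The forecast $(n_0-t+1)_+$ is therefore $(\delta,1)$-accurate. Here (14) is at least $c(\delta^\beta\Lambda)^{1-\alpha}$. This gives the second row, whose lower bound is trivial when $\delta^\beta\Lambda<1$.

Both kinds of forecast are $(\delta,\eta)$-accurate. Use the second construction if $\delta^\beta\Lambda\ge\min\{\eta,\Lambda\}$, and the first otherwise. This proves Theorem 2.2. ∎

**Proof of Theorem 2.3(a).** Let $q=\lfloor k/2\rfloor$, $n_0=\lceil k/\delta\rceil$ and $n=n_0+q\le3k/\delta$. Arms $1,\dots,k$ are born at turn 1, with
$$d_j=n_0+\min\{j,q\},\qquad \hat d_j=n_0+k+1-j .$$
The errors are at most $k\le\delta d_j$. At least $k/2$ arms live throughout. Since $n(k/2)^{-1/\alpha}\le C/(\delta k^{1/\beta})$, the schedule is crowded and satisfies (13) when $\delta^\beta k$ is large enough.

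At turn $n_0+j$, with $1\le j\le q$, the policy plays some arm $j'\ge j$. If $j'>j$, then arm $j$ was alive and had a later estimated death when $j'$ was first tried, so $j$ had been tried already. Thus arms $1,\dots,q$ are all tried. Propositions 2 and 4 give $\mathbb E[R_n]\ge ck$, while $R_n^*\le C(k/\delta)^\alpha$. ∎

**Proof of Theorem 2.3(b).** Let $n=\lfloor(k/14)^{1/(1+\alpha)}\rfloor$ and $q=\lceil n^\alpha\rceil$. Let $q$ arms live from turn 2 to turn $n$, and fill every pool to size $k$ with arms that live for one turn. For $k\ge k_0$ this schedule is crowded.

The policy ever plays a long-lived arm with probability at most $nq/(0.3k)\le1/2$. Otherwise it tries $n$ different arms. Propositions 2 and 4 give $\mathbb E[R_n]\ge cn$. By (13), the ratio is at least $cn^{1-\alpha}\ge ck^{1/(1+2\beta)}$. ∎

## C Useful results

Propositions 2 and 3 adapt arguments for many-armed bandits (Berry et al., 1997; Wang et al., 2008; Bayati et al., 2020) to a changing pool.

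> **Proposition 1.** If $B$ is a sum of independent Bernoulli variables with mean $Y$, then $\mathbb E\,w(B)\le Cw(Y)$.

*Proof.* By Chernoff's bound, $\mathbb E\,w(B)\le w(Y/2)+e^{-Y/8}\le Cw(Y)$. ∎

> **Proposition 2.** Let the schedule and forecasts be fixed, or random and independent of the reward distributions. For any policy, let $A$ be the number of arms it tries, and let $A_t$ be the number of arms of $M_t$ tried at or before turn $t$. Then
> $$Q_n\ge c\Big(\mathbb EA+\sum_t w(\mathbb EA_t)\Big).$$

*Proof.* The schedule and the time at which arm $j$ is first pulled are jointly independent of $x_j$. Counting first pulls only, $Q_n\ge\mathbb E[x_j]\,\mathbb EA$, and (1) gives $\mathbb E[x_j]\ge\frac12(2C_0)^{-1/\beta}$.

The same independence and a union bound give $\mathbb P(x_{I_t}\le u)\le C_0u^\beta\,\mathbb EA_t$. With $u=(2C_0)^{-1/\beta}w(\mathbb EA_t)$ this is at most $1/2$, so $\mathbb E\,x_{I_t}\ge u/2$. Sum over $t$ and average the two bounds. ∎

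> **Proposition 3.** Let $J_1\subseteq\dots\subseteq J_n$ be random sets of arms, independent of the reward distributions and the rewards. At turn $t$, play an arm of highest index in $J_t\cap M_t$, or any living arm if this set is empty. Then
> $$Q_n\le C\,\mathbb E\Big[|J_n|+\sum_t w(|J_t\cap M_t|)\Big].$$

*Proof.* Draw an infinite reward sequence for each arm in advance. Let $D_j(i)$ be $\bar\mu$ minus the index of arm $j$ after $i$ pulls. Set
$$Z_j=\max\Big\{0,\ \sup_{i\ge1}D_j(i)\Big\}\in[0,1],\qquad K_j=x_j\big(1+\#\{i\ge1:D_j(i)<x_j/2\}\big).$$
We first show that $\mathbb EK_j\le C$, and that $Z_j\le2x_j$ with probability at least $1/2$ given the arm's distribution. In the two cases below we condition on that distribution.

*Case $\beta\le1$.* Here $\bar\mu=1$, so $D_j(i)$ is an average of $i$ independent $[0,1]$-valued variables with mean $x_j$. These averages form a nonnegative reverse martingale, and Doob's maximal inequality gives $\mathbb P(Z_j>2x_j)\le1/2$. Chernoff's bound gives $\mathbb P(D_j(i)<x_j/2)\le e^{-ix_j/8}$, so $K_j$ has mean at most $9$.

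*Case $\beta>1$.* By Hoeffding's inequality, the index ever falls below $\mu_j$ with probability at most $\sum_i(2i)^{-2}<1/2$. The event $D_j(i)<x_j/2$ requires either $\sqrt{\ln(2i)/i}>x_j/4$, or that the average reward exceed $\mu_j+x_j/4$. The first holds for at most $Cx_j^{-2}\ln(2/x_j)$ values of $i$. The second has probability at most $e^{-ix_j^2/8}$. So $K_j$ has conditional mean at most $Cx_j^{-1}\ln(2/x_j)$, which is integrable by (1) because $\beta>1$.

In both cases, (1) now gives $\mathbb P(Z_j\le u)\ge cu^\beta$ for $u\le1$. The minimum of $s\ge1$ independent copies of $Z_j$ therefore has mean at most
$$\int_0^\infty e^{-csu^\beta}du\le Cw(s).\tag{15}$$

Let $\zeta_t=\min_{j\in J_t\cap M_t}Z_j$, with $\zeta_t=1$ if the set is empty. If it is not empty, the arm played has index at least $\bar\mu-\zeta_t$. So either $x_{I_t}\le2\zeta_t$, or this pull is one of those counted in $K_{I_t}$. Hence
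$$\sum_tx_{I_t}\le\sum_{j\in J_n}K_j+2\sum_t\zeta_t .$$
Condition on the sets $J_t$ and take expectations. ∎

> **Proposition 4.** On every schedule, $c\Psi\le Q_n^*\le C\Psi$ and $\mathbb E\min_{j\in M_t}x_j\le Cm_t^{-1/\beta}$. If $\varepsilon_0$ is small enough, then on a crowded schedule every policy satisfies $Q_n/2\le\mathbb E[R_n]\le Q_n$.

*Proof.* Proposition 3 with $J_t=S^*$ gives $Q_n^*\le C\Psi$. Conversely, let $\pi_j$ be the probability that a given policy ever tries arm $j$. Then $\mathbb EA=\sum_j\pi_j$ and $\mathbb EA_t\le\sum_{j\in M_t}\pi_j$. Put each arm in a set $S$ independently with probability $\pi_j$. Propositions 1 and 2 give
$$\Psi\le\mathbb EA+C\sum_tw(\mathbb EA_t)\le CQ_n .$$
The bound on $\mathbb E\min_{j\in M_t}x_j$ follows from (1) as in (15).

Now let the schedule be crowded, and set $\theta=\varepsilon_0^\alpha$. Then $\theta m_t\ge1$ for all $t$. If $1+\sigma_t\le\theta m_t$, then $m_t^{-1/\beta}\le\varepsilon_0^{1-\alpha}w(\sigma_t)$. Otherwise $\sigma_t\ge1$, and $m_t^{-1/\beta}\le2\sigma_tm_t^{-1/\alpha}/\theta$. Moreover,
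$$\sum_t\sigma_tm_t^{-1/\alpha}=\sum_{j\in S^*}\sum_{t\in L_j}m_t^{-1/\alpha}\le\varepsilon_0|S^*| .$$
Together these give $\sum_tm_t^{-1/\beta}\le2\varepsilon_0^{1-\alpha}\Psi$. For small enough $\varepsilon_0$, the term subtracted in (2) is therefore at most $Q_n^*/2$. ∎

## D Notation summary

- $M_t$, $m_t$, $k$: the living arms, their number, and an upper bound on that number.
- $L_j$, $d_j$, $a_j(t)$, $r_j(t)$: life interval, lifespan, age and remaining life of arm $j$.
- $g_j(t)$, $\delta$, $\eta$: the forecast and its accuracy parameters in (3).
- $x_j=\bar\mu-\mu_j$: the gap of arm $j$ to the top of the prior, whose tail exponent is $\beta$.
- $\alpha=\beta/(1+\beta)$, $w(y)=(1+y)^{-1/\beta}$, $\Lambda=\log_2(k+1)$.
- $Q_n$, $R_n$: shortfall and regret; $Q_n^*$, $R_n^*$: their optimal expected values for a clairvoyant.
- $y_j$, $Y_t$, $p_t$: weight of arm $j$, total living weight, and weight spent per step of HA-L.
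- $\Psi$, $S^*$, $\sigma_t$: the minimum in (4), a minimizer, and its number of living arms.
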